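\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{THEO}{Theorem}
\newtheorem{LEMM}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\xhat}{\widehat{\mathbf{x}}}
\newcommand{\popt}{p_{\mathrm{opt}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{The Best $\ell_p$ Estimator for $\ell_\infty$ Norm Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tan, Baron, and Dai proposed to control the $\ell_\infty$ error of a length-$N$ signal by using the minimum mean $\ell_p$ error estimator. They conjectured that a finite $p$ is best and that it grows with $N$. We study this conjecture in parallel Gaussian channels with i.i.d.\ zero-mean Gaussian mixture inputs having at least two distinct variances. A finite $p$ minimizes the conditional $\ell_\infty$ error for every $N$ and every observation. The minimizer of the mean error is nondecreasing for all large $N$ and is asymptotic to $2\gamma_*\ln N$, with an explicit $\gamma_*>1$. The conditional minimizer has the same asymptotics when the widest component is stronger than the noise. For sparse Gaussian inputs whose nonzero entries are weaker than the noise, it grows as a power of $N$. We also find the exact polynomial rates at which the best $\ell_p$ estimator and the optimal estimator improve on the Wiener filter; the rates differ. For sparse Weibull inputs of shape below one, the best $p$ for the mean error is asymptotic to $2\ln N$. Finally, we determine the asymptotic worst-case $\ell_\infty$ error of the $\ell_p$ estimator over all Bayesian models in which some estimator obeys a given sub-Gaussian tail bound. It matches the guarantee of that bound if and only if $p\sim2\ln N$.
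\end{abstract}

\begin{IEEEkeywords}
Estimation theory, extreme values, Gaussian mixtures, $\ell_\infty$ norm error, $\ell_p$ estimators, Wiener filter.
\end{IEEEkeywords}

\section{Introduction}
\subsection{Motivation}
A Bayes estimator for an additive error metric can be computed one entry at a time from posterior marginals. The $\ell_\infty$ error is not additive. Tan, Baron, and Dai~\cite{TBD} therefore proposed the surrogate $\sum_i|\widehat x_i-x_i|^p$, which leaves the question of how to choose $p$.

Since $\ell_p$ norms converge to the $\ell_\infty$ norm, one might take $p$ as large as possible. The simulations in~\cite{TBD} show otherwise: an intermediate $p$ does best, and the best value moves upward with the signal length. Conjecture~1 of~\cite{TBD} asserts that this always happens for Gaussian mixture inputs, and a remark there suggests that it extends to other inputs, such as sparse Weibull signals. We explain this behavior and compute the best exponent.

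\subsection{Problem setting}
Except in Theorem~\ref{thm:universal}, we consider parallel Gaussian channels
\begin{equation}
\rr=\x+\mathbf z\in\mathbb R^N,\qquad \mathbf z\sim\mathcal N(0,\mu_zI_N),
\label{eq:channel}
\end{equation}
where $\x$ has independent and identically distributed (i.i.d.) entries and is independent of $\mathbf z$. Our main input model is
\begin{equation}
x_i\sim\sum_{k=1}^Ks_k\,\mathcal N(0,\mu_k),\qquad K\ge2,\quad s_k>0,\quad\mu_1>\dots>\mu_K\ge0.
\label{eq:mixture}
\end{equation}
The \emph{sparse Gaussian} input is the case $K=2$, $\mu_2=0$. For $K=1$ all the estimators below coincide.

For a positive integer $p$, the \emph{$\ell_p$ estimator} $\xhat_p$ has entries $\widehat x_{p,i}=\arg\min_aE[|a-x_i|^p\mid\rr]$. Its conditional and mean $\ell_\infty$ errors are
\[
R(p\mid\rr)=E[\|\xhat_p-\x\|_\infty\mid\rr],\qquad R_N(p)=E\|\xhat_p-\x\|_\infty .
\]
We write $\popt(\rr)$ and $\popt(N)$ for any minimizers of these two quantities over $p$. The conjecture in~\cite{TBD} is that a minimizer exists and increases with $N$. It is stated for the conditional error, but treats the minimizer as a function of $N$. We therefore study both versions.

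\subsection{Related work}
For Gaussian inputs, the Wiener filter is optimal for all symmetric convex error metrics~\cite{Sherman}. Tan, Baron, and Dai~\cite{TBD,TBD14} showed that for Gaussian mixtures, the Wiener filter of the widest component attains the minimum mean $\ell_\infty$ error up to a factor $1+o(1)$. The $\ell_p$ surrogate also appears in~\cite{TB} and builds on the algorithm of~\cite{TCB}. First-order results cannot decide the conjecture: by Lemma~\ref{lem:identity} below, every $\xhat_p$ is within a constant of the Wiener filter.

Dytso et al.~\cite{Dytso} studied the minimum mean $p$-th error in Gaussian noise, and Barnes et al.~\cite{Barnes} studied the priors for which an $\ell_p$ estimator is linear. Both judge the estimator by its own metric. We know of no earlier determination of $\popt$.

Three standard ideas enter our proofs: Laplace's method, the bound on a maximum by a sum of moments~\cite{BLM}, and the use of decreasing differences to show that a minimizer is monotone~\cite{Topkis}. The moment bound already shows that $p\sim2\ln N$ \emph{suffices} in Theorem~\ref{thm:universal}. The exact constant for other $p$, and hence the necessity of this choice, are the new parts of that theorem.

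\subsection{Contributions}
For the inputs~\eqref{eq:mixture}, we prove the existence part of the conjecture exactly as stated (Theorem~\ref{thm:exist}). We prove the monotonicity part for the mean error and all large $N$, with a sharp growth law (Theorem~\ref{thm:mean}). For the conditional error, the minimizer tends to infinity in probability, but it need not be monotone along a given signal, and for sparse inputs it has a phase transition (Theorem~\ref{thm:cond}). We then treat sparse Weibull inputs of shape below one (Theorem~\ref{thm:weibull}) and give a sharp worst-case result for general models (Theorem~\ref{thm:universal}).

We do not prove monotonicity at small $N$. For linear mixing systems, Theorems~\ref{thm:exist}--\ref{thm:weibull} apply to the decoupled scalar model used in~\cite{TBD}; we do not claim that decoupling is accurate to the precision they need. Theorem~\ref{thm:universal} concerns the true posterior and needs no decoupling.

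Section~\ref{sec:review} puts the estimators in a convenient form. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

\section{Review of the Wiener Filter and the $\ell_p$ Estimators}
\label{sec:review}
For the input~\eqref{eq:mixture}, the Wiener filter is $\xhat_{\rm W}=\frac{\mu_1}{\mu_1+\mu_z}\rr$. Denote its conditional and mean $\ell_\infty$ errors by $R^{\rm W}(\rr)$ and $R_N^{\rm W}$. Let $R_N^*$ be the minimum mean $\ell_\infty$ error over all estimators. Put
\[
\sigma^2=\frac{\mu_1\mu_z}{\mu_1+\mu_z},\qquad\eta=\frac{\mu_1}{\mu_z},\qquad
v_k=\frac{(1+\eta)\mu_k}{\mu_1-\mu_k}\ \ (k\ge2),\qquad v=v_2,\qquad\kappa=\frac1{2\eta+v}.
\]
We write $\phi_a$ for the $\mathcal N(0,a)$ density, $\phi=\phi_1$, $Q(y)=\int_y^\infty\phi$, and $L=\sqrt{2\ln N}$.

For one entry, let $t=\widehat x_{\rm W}/\sigma$ be the normalized filter output and $u=t-x/\sigma$ its normalized error. If $x\sim\mathcal N(0,\mu_1)$, then $t\sim\mathcal N(0,\eta)$ and $u\sim\mathcal N(0,1)$ are independent. The ratio of the $k$-th component to the first, as a function of $x/\sigma=t-u$, is a multiple of $\phi_{v_k}$ (a point mass if $v_k=0$). Hence the law of $(t,u)$ is
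\begin{equation}
s_1\phi_\eta(t)\,dt\;\phi(u)\,[du+\nu_t(du)],\qquad\nu_t=\sum_{k=2}^Kb_k\,\mathcal N(t,v_k),
\label{eq:joint}
\end{equation}
with constants $b_k>0$. The posterior of $u$ is $Z(t)^{-1}\phi(u)[du+\nu_t(du)]$, where $Z(t)\ge1$ is bounded. The $k$-th component of $\phi\,\nu_t$ is a multiple of a Gaussian law with mean $t/(1+v_k)$.

Every estimator can be written as $\widehat x_i=\sigma(t_i-\delta_i)$, and its error is then $\sigma(u_i-\delta_i)$. We call $\delta_i$ the \emph{shift}. The $\ell_p$ estimator has shifts $\delta_p(t_i)$, where $\delta_p(t)$ minimizes $E[|u-\delta|^p\mid t]$.

\section{Main Results}
\label{sec:main}
\subsection{The best exponent for Gaussian mixture inputs}

\begin{THEO}
\label{thm:exist}
In the model \eqref{eq:channel}--\eqref{eq:mixture}, a finite minimizer $\popt(\rr)$ exists for every $N\ge1$ and every $\rr$. If $\rr\ne0$, then $R(\popt(\rr)\mid\rr)<R^{\rm W}(\rr)$.
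\end{THEO}

Theorem~\ref{thm:exist} is proved in Appendix~\ref{app:exist}. The $\ell_p$ estimator shrinks slightly more than the Wiener filter. This causes a loss on the widest component that is quadratic in the shift, and a gain on the other components that is linear in it.

To locate the best $p$ we must compare the two effects. Define
\begin{align}
\Lambda_\gamma(y)&=y^2-\gamma+\gamma\ln(\gamma/y^2),\qquad\Lambda_0(y)=y^2,\nonumber\\
F(\gamma)&=2\gamma\ln(1+\kappa),\nonumber\\
G(\gamma)&=\min_{y>0}\Big\{\frac{\kappa(1+y)^2}2+\frac{(1-y)^2}{2v}+\Lambda_\gamma(y)\Big\}.
\label{eq:G}
\end{align}
Here and below, $a^2/0$ means $0$ if $a=0$ and $+\infty$ otherwise. Let $\gamma_*$ be the smallest positive solution of $G(\gamma)=F(\gamma)$. We will see that it exists and that
\begin{equation}
1<\frac\kappa{\ln(1+\kappa)}<\gamma_*<1+\kappa .
\label{eq:bounds}
\end{equation}

\begin{THEO}
\label{thm:mean}
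In the model \eqref{eq:channel}--\eqref{eq:mixture}, for all sufficiently large $N$, a finite minimizer $\popt(N)$ exists, and any choice of minimizers satisfies $\popt(N)\le\popt(N+1)$. Moreover,
\begin{align}
\popt(N)&=(2\gamma_*+o(1))\ln N,\label{eq:growth}\\
R_N^{\rm W}-R_N(\popt(N))&=N^{-2\gamma_*\ln(1+\kappa)+o(1)},\label{eq:lpgain}\\
R_N^{\rm W}-R_N^*&=N^{-2\kappa+o(1)}.\label{eq:optgain}
\end{align}
\end{THEO}

The proof is in Appendix~\ref{app:mean}. For $p\sim2\gamma\ln N$ with $\gamma$ near $\gamma_*$, the loss is $N^{-F(\gamma)+o(1)}$ and the gain is $N^{-G(\gamma)+o(1)}$. Both decrease with $\gamma$, so the best choice is the first $\gamma$ at which the gain overtakes the loss.

By \eqref{eq:bounds}, the improvement \eqref{eq:lpgain} is a vanishing fraction of \eqref{eq:optgain}. Thus the best $\ell_p$ estimator beats the Wiener filter, yet asymptotically it closes none of the gap to the optimal estimator.

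\begin{THEO}
\label{thm:cond}
In the model \eqref{eq:channel}--\eqref{eq:mixture}, the following hold, with $o(1)$ terms that tend to zero in probability.
\begin{enumerate}
\item[(a)] $\popt(\rr)\ge(2\min\{1,\eta\}-o(1))\ln N$.
\item[(b)] If $\eta>1$, then $\popt(\rr)=(2\gamma_*+o(1))\ln N$.
\item[(c)] If the input is sparse Gaussian and $\eta<1$, then $\popt(\rr)=N^{1-\eta+o(1)}$.
\end{enumerate}
In case (c), with probability tending to one, appending any observation with $t_{N+1}\in[2L,2L+1]$ reduces the minimizer to $O(\ln N)$.
\end{THEO}

Theorem~\ref{thm:cond} is proved in Appendix~\ref{app:cond}. Its last assertion shows that the conjectured monotonicity cannot hold for every realization. The transition occurs because the error at a zero entry equals the filter output. The largest output is about $\sqrt\eta\,L$ and the largest error is about $L$. When $\eta<1$, it is therefore extremely unlikely, given typical data, that a zero entry carries the largest error.

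\subsection{Sparse Weibull inputs}
The other simulations in~\cite{TBD} use sparse Weibull inputs of shape $1/2$. For such inputs the $\ell_p$ estimator attains the optimal second-order term.

\begin{THEO}
\label{thm:weibull}
In the channel \eqref{eq:channel}, scaled so that $\mu_z=1$, let $x_i=0$ with probability $1-s\in(0,1)$, and let $x_i$ otherwise be Weibull with scale $\lambda>0$ and shape $\alpha\in(0,1)$. Then both $R_N^*$ and $R_N(\lceil2\ln N\rceil)$ equal
\[
L-(2^{\alpha-1}+o(1))\lambda^{-\alpha}L^{\alpha-1}.
\]
A finite minimizer $\popt(N)$ exists for all large $N$, and $\popt(N)=(2+o(1))\ln N$.
\end{THEO}

The proof is given in Appendix~\ref{app:weibull}.

\subsection{The best exponent for general inputs and channels}
We now drop independence and the channel model. Fix $\beta\ge1$. Let $\mathcal M_N$ be the class of all joint laws of a signal $\x\in\mathbb R^N$ and an arbitrary observation for which \emph{some} estimator $\widetilde\x$ satisfies
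\begin{equation}
\Pr(|\widetilde x_i-x_i|>d)\le2\exp(-d^\beta)\qquad\text{for all }i\text{ and }d>0.
\label{eq:tail}
\end{equation}
The $\ell_p$ estimator is computed from the true posterior and does not use $\widetilde\x$. Define $\rho_\beta(0)=2$, $\rho_\beta(\infty)=\infty$, and
\[
\rho_\beta(\gamma)=\max_{d\ge0}\frac{1+d}{1+\exp\{(d^\beta-1)/(\beta\gamma)\}},\qquad0<\gamma<\infty .
\]

\begin{THEO}
\label{thm:universal}
If $p/(\beta\ln N)\to\gamma\in[0,\infty]$, then
\[
\lim_{N\to\infty}\ \sup_{\mathcal M_N}\frac{E\|\xhat_p-\x\|_\infty}{(\ln N)^{1/\beta}}=\rho_\beta(\gamma).
\]
We have $\rho_\beta(\gamma)\ge1$, with equality if and only if $\gamma=1$. The limit is unchanged if the supremum is restricted to i.i.d.\ binary inputs, with amplitude depending on $N$, in additive i.i.d.\ noise of density proportional to $\exp(-|z|^\beta)$.
\end{THEO}

Theorem~\ref{thm:universal} is proved in Appendix~\ref{app:universal}. The bound \eqref{eq:tail} guarantees a mean $\ell_\infty$ error of at most $(1+o(1))(\ln N)^{1/\beta}$ for $\widetilde\x$. The $\ell_p$ estimator inherits this guarantee throughout $\mathcal M_N$ exactly when $p\sim\beta\ln N$. In the channel \eqref{eq:channel}, taking $\widetilde\x=\rr$ and rescaling shows that the worst error over all input laws is asymptotic to $\rho_2(\gamma)\sqrt{2\mu_z\ln N}$ for finite $\gamma$. In particular, the posterior mean can be twice as bad as the raw observation.

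\section{Numerical Examples}
\label{sec:examples}
The three-component mixture simulated in~\cite{TBD} has $\eta=100$ and $v=101/9$, so \eqref{eq:bounds} gives $1.002<\gamma_*<1.005$. The sparse Gaussian example there has $\eta=2000$. Its exponent in \eqref{eq:optgain} is only $2\kappa=5\cdot10^{-4}$, which is consistent with the slow convergence of the Wiener filter seen in those simulations.

For a sparse Gaussian input, the equation for $\gamma_*$ is
\[
1+\frac1\eta-\gamma+\gamma\ln\gamma=2\gamma\ln\Big(1+\frac1{2\eta}\Big).
\]
At $\eta=1$ it gives $\gamma_*\approx1.28$. In Theorem~\ref{thm:universal}, both $\rho_2(1/2)$ and $\rho_2(2)$ are about $1.06$, so missing $2\ln N$ by a factor of two costs about six percent in the worst case. These values are evaluations of limits; we make no claim about their accuracy at small $N$.

\section{Conclusion}
\label{sec:conclusion}
For zero-mean Gaussian mixtures in parallel Gaussian channels, a finite exponent is always best for the conditional $\ell_\infty$ error. For the mean error, the best exponent is eventually nondecreasing and grows like $2\gamma_*\ln N$, where $\gamma_*\to1$ at high signal-to-noise ratio. The value $2\ln N$ is also asymptotically best for the sparse Weibull inputs considered here, and it is asymptotically the only choice that preserves sub-Gaussian guarantees in all models. Monotonicity at small $N$, and a version of Theorem~\ref{thm:mean} for the true posterior of a linear mixing system, remain open.

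\appendices
\section{Proof of Theorem~\ref{thm:exist}}
\label{app:exist}
Positive constants $c,C$ may depend on the model and change from line to line. We write $\asymp$ for equality up to such constants. Let $m_n=\int|u|^n\phi(u)\,du$. Then $m_{n+2}=(n+1)m_n$, and Stirling's formula gives $m_{n+1}/m_n\sim\sqrt n$ and
\begin{equation}
|u|^n\phi(u)/m_n\asymp e^{-\Lambda_n(u)/2}\le e^{-(|u|-\sqrt n)^2/2}\qquad(n\ge0).
\label{eq:stirling}
\end{equation}
Define
\[
h_p(u)=\sgn(u)|u|^{p-1}\phi(u)/m_p,\qquad\delta_p^\circ(t)=\int h_p\,d\nu_t .
\]

\begin{LEMM}
\label{lem:shift}
The function $\delta_p$ is odd and is positive for $t>0$. For $p\ge2$ and $t>0$,
\[
c\,\delta_p^\circ(t)\le\delta_p(t)\le\delta_p^\circ(t)\le C\min\{1,t\}/\sqrt p .
\]
For fixed $\epsilon>0$, as $p\to\infty$, we have $\sqrt p\,\delta_p(t)\to0$ and $\delta_p(t)/\delta_p^\circ(t)\to1$ uniformly in $0<t\le(1-\epsilon)\sqrt p$.
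\end{LEMM}

\begin{proof}
Oddness follows from symmetry. The shift is the point where the decreasing function
\[
D(\xi)=\frac1{m_p}\int\sgn(u-\xi)|u-\xi|^{p-1}\phi(u)[du+\nu_t(du)]
\]
changes sign. For $t>0$ it is continuous at $0$, with $D(0)=\delta_p^\circ(t)>0$.

Let $p\ge2$. We have $h_p'(u)=(p-1-u^2)|u|^{p-2}\phi(u)/m_p$, so \eqref{eq:stirling} bounds both $|h_p|$ and $|h_p'|$ by $C/\sqrt p$. This gives the bound on $\delta_p^\circ$. It also follows from \eqref{eq:stirling} that $\sqrt p\,\delta_p^\circ(t)\to0$ in the stated range. Next,
\[
-D'(\xi)=e^{-\xi^2/2}\int\frac{|u|^{p-2}\phi(u)}{m_{p-2}}\cosh(\xi u)\,du
+\int\frac{|u-\xi|^{p-2}\phi(u)}{m_{p-2}}\,\nu_t(du).
\]
The first term is at least $1$, because shifting a centered Gaussian cannot reduce an absolute moment. Thus $\delta_p\le\delta_p^\circ$. For $0\le\xi\le C/\sqrt p$, both terms are bounded by \eqref{eq:stirling}, so $\delta_p\ge c\delta_p^\circ$. If $\xi\sqrt p\to0$ and $t\le(1-\epsilon)\sqrt p$, the same bound shows that they tend to $1$ and $0$, respectively.
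\end{proof}

For a function $H$ on $[0,\infty)$, define the \emph{loss} and the \emph{gain}
\begin{align*}
A_H(\delta)&=\int_0^\delta\!\!\int_0^\infty H(y)[\phi(y-\xi)-\phi(y+\xi)]\,dy\,d\xi,\\
B_H(t,\delta)&=\int_0^\delta\!\!\int\sgn(u-\xi)H(|u-\xi|)\phi(u)\,\nu_t(du)\,d\xi .
\end{align*}

\begin{LEMM}
\label{lem:identity}
Fix $\rr$ and an estimate $\xhat$ with shifts $\delta_1,\dots,\delta_N$. Let $H_i$ be the posterior distribution function of the maximum of $|u_j-\delta_j|$ for $j<i$ and $|u_j|$ for $j>i$ (an empty maximum is zero). Then
\begin{equation}
\frac{E[\|\xhat-\x\|_\infty\mid\rr]-R^{\rm W}(\rr)}\sigma=\sum_{i=1}^N\frac{A_{H_i}(\delta_i)-B_{H_i}(t_i,\delta_i)}{Z(t_i)} .
\label{eq:identity}
\end{equation}
Put $C_0=\frac12\sum_kb_k$. Clipping the shifts to $[-C_0,C_0]$ does not increase the conditional error, and $|\delta_p|\le C_0$ for all $p$. If $H$ is nonnegative and nondecreasing and $0\le\delta\le t/(1+v)$, then every component of $\nu_t$ contributes nonnegatively to $B_H(t,\delta)$.
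\end{LEMM}

\begin{proof}
If $M$ has distribution function $H$, then $y\mapsto E\max\{y,M\}$ has derivative $H$ almost everywhere. The $u_i$ are independent given $\rr$. Moving the shifts from $0$ to $\delta_i$ one at a time therefore gives \eqref{eq:identity}.

Let $H$ be nonnegative and nondecreasing, and let $\xi>0$. For every $y_0\ge0$, the inner integral in $A_H$ is at least
\[
H(y_0)[Q(y_0-\xi)-Q(y_0+\xi)]\ge2\xi H(y_0)\phi(y_0+\xi).
\]
The inner integral in $B_H$ is at most $2C_0\sup_{y_0\ge0}H(y_0)\phi(y_0+\xi)$. Hence $A_H-B_H$ is nondecreasing for $\delta\ge C_0$, and by symmetry nonincreasing for $\delta\le-C_0$. This proves the clipping claim, and the choice $H(y)=y^{p-1}$ gives $|\delta_p|\le C_0$. The last claim holds because each component of $\phi\,\nu_t$ is symmetric about a point $t/(1+v_k)\ge\xi$.
\end{proof}

We now prove the theorem. If $\rr=0$, then $\xhat_p=0$ for all $p$. Otherwise we may assume by symmetry that all $t_i\ge0$. Entries with $t_i=0$ have zero shift.

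Since $H_i\le1$, we have $A_{H_i}(\delta)\le C\delta^2$. Each posterior contains a standard Gaussian component and the shifts are bounded, so $H_i(y)$ has a positive lower bound, independent of $p$, for each $y>0$. Suppose $t_i>0$ and $0\le\delta\le t_i/(2+2v)$. The component $k=2$ then gives $B_{H_i}(t_i,\delta)\ge c_i\delta$, with $c_i>0$ independent of $p$.

By Lemma~\ref{lem:shift}, $0<\delta_p(t_i)\to0$ as $p\to\infty$. Thus \eqref{eq:identity} is negative for all large $p$ and tends to zero. Such a sequence attains its minimum, and the minimum is negative. \hfill$\square$

\section{Proof of Theorem~\ref{thm:mean}}
\label{app:mean}

\emph{Step 1: The function $G$.}
The expression minimized in \eqref{eq:G} is jointly convex in $(\gamma,y^2)$, since $1/v>\kappa$, and has a unique minimizer $y_\gamma$. Hence $G$ is convex, and $G'(\gamma)=\ln(\gamma/y_\gamma^2)$ for $\gamma>0$. Replacing $1/v$ by $\kappa$ gives
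\[
G(\gamma)\ge\min_y\{\kappa(1+y^2)+\Lambda_\gamma(y)\}=\kappa+\gamma\ln(1+\kappa).
\]
The last minimum is attained at $y^2=\gamma/(1+\kappa)$, so equality holds exactly when $\gamma=1+\kappa$. It follows that $G>F$ on $[0,\kappa/\ln(1+\kappa)]$ and that $G(1+\kappa)<F(1+\kappa)$. This proves \eqref{eq:bounds}. By convexity,
\begin{equation}
G>F\text{ on }[0,\gamma_*),\qquad G<F\text{ on }(\gamma_*,1+\kappa],\qquad
a:=G(\gamma_*)-\gamma_*G'(\gamma_*)>0 .
\label{eq:cross}
\end{equation}
Write $y_*=y_{\gamma_*}$. Since $\gamma_*>1$, we have $y_*<\sqrt{\gamma_*}$: for $v>0$ the expression in \eqref{eq:G} has positive derivative on $y\ge\sqrt{\gamma_*}$, and for $v=0$ we have $y_*=1$. Thus $G'(\gamma_*)>0$. The tangent to $G$ at $\gamma_*$ gives
\begin{equation}
y^2-1+y^2G(\gamma/y^2)\ge F(\gamma_*)+G'(\gamma_*)(\gamma-\gamma_*)+(1+a)(y^2-1).
\label{eq:tangent}
\end{equation}

Define
\[
\mathcal E_\gamma(\tau,y,y')=\frac{\tau^2}\eta+y^2-1+\frac{(y-\tau)^2}v+\frac{(y'-\tau)^2}v+\Lambda_\gamma(y').
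\]
Minimizing over $\tau$, and then over $y'$, yields the left side of \eqref{eq:tangent}. Let $M(\gamma)$ be the minimum of $\mathcal E_\gamma$ subject to $|y|\ge1$. By \eqref{eq:cross} and \eqref{eq:tangent},
\begin{equation}
M(\gamma)>F(\gamma)\ \ (\gamma<\gamma_*),\qquad M(\gamma_*)=F(\gamma_*),\qquad M(\gamma)>F(\gamma_*)\ \ (\gamma>\gamma_*).
\label{eq:M}
\end{equation}
At $\gamma_*$ the only minimizers are $\pm(\tau_*,1,y_*)$, where $\tau_*=\eta\kappa(1+y_*)$. If $v=0$, then $\tau_*=1$ and $a=1+1/\eta-\gamma_*$. If $v>0$, stationarity in $\tau$ and $y'$ gives
\begin{equation}
\frac{y_*-\tau_*}v=\frac{\gamma_*}{y_*}-y_*>0,\qquad\frac{1-\tau_*}v=a>0 .
\label{eq:stationary}
\end{equation}
In both cases $0<\tau_*\le1<\sqrt{\gamma_*}$.

\emph{Step 2: Size of the loss and the gain.}
Consider shifts $\delta_i=\delta(t_i)$. For $\theta\in[0,1]$, put
\[
T_\theta(y)=\theta\Pr(|u-\delta(t)|>y)+(1-\theta)\Pr(|u|>y).
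\]
The function $H_i$ is independent of $t_i$, and summing a geometric series gives
\begin{equation}
H:=\frac1N\sum_iEH_i=\int_0^1(1-T_\theta)^{N-1}d\theta .
\label{eq:H}
\end{equation}
The mean of \eqref{eq:identity} is therefore $\cA_N-\cB_N$, where
\begin{equation}
\cA_N=Ns_1\!\int\phi_\eta(t)A_H(\delta(t))\,dt,\qquad\cB_N=Ns_1\!\int\phi_\eta(t)B_H(t,\delta(t))\,dt .
\label{eq:AB}
\end{equation}
For $\delta=\delta_p$ we write $\Delta_N(p)=\cA_N(p)-\cB_N(p)=(R_N(p)-R_N^{\rm W})/\sigma$.

The next estimates hold uniformly over shifts bounded by $C_0$, both for \eqref{eq:H} and for each $H_i$, whatever the value of $\rr$. For $y\ge C_0+1$,
\[
cQ(y)\le\Pr(|u-\delta|>y\mid t)\le C\phi(y-C_0).
\]
Consequently, locally uniformly in $y>0$,
\begin{equation}
-\ln H(yL)=N^{1-y^2+o(1)} .
\label{eq:Hsize}
\end{equation}
Since $\phi(y-\xi)-\phi(y+\xi)=2\phi(y)e^{-\xi^2/2}\sinh(\xi y)$, we obtain
\begin{equation}
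A_H(\delta)=\delta^2N^{-1+o(1)} .
\label{eq:Asize}
\end{equation}
For a sequence $\epsilon_N\to0$ that decreases slowly enough, \eqref{eq:Hsize} also gives
\begin{equation}
|B_H(t,\delta)|\le|\delta|J(t),\qquad J(t)=\int_{|u|\ge(1-\epsilon_N)L}\phi\,d\nu_t+N^{-1/\epsilon_N}.
\label{eq:Bupper}
\end{equation}
Conversely, fix $\tau>0$ and $y>1$. Keep only the component $k=2$, pair the points $u=\xi\pm w$, and restrict to $w=yL+O(1)$. This gives
\begin{equation}
B_H(t,\delta)\ge\delta N^{-y^2-(y-\tau)^2/v-o(1)}\qquad(t\in[\tau L,\tau L+1],\ \delta\ge0).
\label{eq:Blower}
\end{equation}

Now let $p\ge2$ and $p/L^2\to\gamma<\infty$. By \eqref{eq:stirling}, $|h_p(y'L)|=N^{-\Lambda_\gamma(y')+o(1)}$ for $y'\ne0$. Lemma~\ref{lem:shift} gives $|\delta_p(t)|\le\int|h_p|\,d\nu_t$. Pairing $u$ with $-u$ in $\delta_p^\circ$ gives, for fixed $\tau,y'>0$,
\begin{equation}
\delta_p(t)\ge N^{-\Lambda_\gamma(y')-(y'-\tau)^2/v-o(1)}\qquad(t\in[\tau L,\tau L+1]).
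\label{eq:dlower}
\end{equation}
We insert these bounds in \eqref{eq:AB} and apply Laplace's method to the Gaussian integrals. The exponent of the loss is
\begin{equation}
\min_{\tau,y'}\Big\{\frac{\tau^2}\eta+\frac{2(y'-\tau)^2}v+2\Lambda_\gamma(y')\Big\}=\min_{y'}\{2\kappa y'^2+2\Lambda_\gamma(y')\}=F(\gamma),
\label{eq:lossmin}
\end{equation}
attained at $y'^2=\gamma/(1+\kappa)$ and $\tau=2\eta\kappa y'$. The exponent of the gain is $\mathcal E_\gamma$. Hence
\begin{equation}
\cA_N(p)=N^{-F(\gamma)+o(1)},\qquad|\cB_N(p)|\le NE[|\delta_p(t)|J(t)]\le N^{-M(\gamma)+o(1)} .
\label{eq:exponents}
\end{equation}
If $\gamma>0$, then $p\to\infty$, and Lemmas~\ref{lem:shift} and~\ref{lem:identity} show that every $t$ contributes nonnegatively to $\cB_N(p)$. Using \eqref{eq:Blower} and \eqref{eq:dlower} with $y\downarrow1$ gives
\begin{equation}
\cB_N(p)\ge N^{-G(\gamma)-o(1)} .
\label{eq:gainlower}
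\end{equation}
Two cases remain. For $p=1$, we have $\cA_N=N^{o(1)}$ and $|\cB_N|\le CN\,EJ(t)\le N^{-1/(\eta+v)+o(1)}$, so $\Delta_N(1)>0$. If $p/L^2\to\infty$, then $|\Delta_N(p)|\le NE|\delta_p(t)|$, which by \eqref{eq:stirling} is smaller than every power of $1/N$.

\emph{Step 3: Location of the minimizer.}
Take $\gamma$ slightly above $\gamma_*$ and let it decrease to $\gamma_*$. By \eqref{eq:cross}, \eqref{eq:exponents}, and \eqref{eq:gainlower},
\[
\inf_p\Delta_N(p)\le-N^{-F(\gamma_*)-o(1)} .
\]
For fixed $N$, Lemma~\ref{lem:shift} gives $\Delta_N(p)\to0$ as $p\to\infty$. The infimum is therefore attained when $N$ is large.

Suppose that $\popt(N)/L^2\to\gamma\in[0,\infty]$ along a subsequence. If $\gamma<\gamma_*$, then \eqref{eq:M} makes $\Delta_N(\popt)$ positive. If $\gamma>\gamma_*$, then $\Delta_N(\popt)\ge-N^{-F(\gamma_*)-c}$. Both contradict the last display. So $\gamma=\gamma_*$, and \eqref{eq:growth} and \eqref{eq:lpgain} follow.

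\emph{Step 4: Monotonicity.}
We claim that along every sequence with $p/L^2\to\gamma_*$,
\begin{align}
N[\cA_{N+1}(p)-\cA_N(p)]&=o(\cA_N(p)),\label{eq:inc1}\\
N[\cB_{N+1}(p)-\cB_N(p)]&=-(a+o(1))\cB_N(p),\label{eq:inc2}\\
\cB_N(p+1)/\cB_N(p)&\to y_*/\sqrt{\gamma_*}<1 .\label{eq:inc3}
\end{align}
By \eqref{eq:H}, the left sides of \eqref{eq:inc1} and \eqref{eq:inc2} are obtained from \eqref{eq:AB} by replacing $H$ with
\[
\dot H=\int_0^1(1-T_\theta)^{N-1}[1-(N+1)T_\theta]\,d\theta .
\]
Define $y_N\sim L$ by $2s_1NQ(y_N)=1$, and write $y=y_N+\zeta/L$. By Lemma~\ref{lem:shift}, $L\delta_p(t)$ is bounded and tends to zero in probability. The components $k\ge2$ contribute $o(1/N)$ to $T_\theta(y)$. Thus $NT_\theta(y)\to e^{-\zeta}$, and
\begin{equation}
H(y)\to\exp(-e^{-\zeta}),\qquad\dot H(y)\to(1-e^{-\zeta})\exp(-e^{-\zeta}),
\label{eq:gumbel}
\end{equation}
locally uniformly in $\zeta$. For all $y\ge0$ we also have $H(y)+|\dot H(y)|\le Ce^{-cNQ(y)}$, which justifies dominated convergence below.

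For $0<\xi\le C/L$, the ratio $\sinh(\xi y)/\sinh(\xi L)$ tends uniformly to $1$ for bounded $\zeta$, and is at most $Ce^{Cy/L}$ everywhere. Hence, uniformly in $0<|\delta|\le C/L$,
\[
\frac{A_{\dot H}(\delta)}{A_H(\delta)}\to\int(1-e^{-\zeta})\exp(-e^{-\zeta})e^{-\zeta}\,d\zeta=0 .
\]
This proves \eqref{eq:inc1}.

For the gain, bound $|\delta_p(t)|$ by $\int|h_p(u')|\nu_t(du')$. This gives an integral in $(t,u,u')$ with exponent $\mathcal E_{\gamma_*}$. By Step~1 and \eqref{eq:gainlower}, the part outside a slowly shrinking neighborhood of $(t,u,u')/L=\pm(\tau_*,1,y_*)$ is $o(\cB_N(p))$. The same holds for every term involving a component $k>2$. Indeed, by \eqref{eq:stationary}, neither $1$ nor $y_*$ equals $\tau_*$, so reducing either variance strictly raises the minimum.

Since $\tau_*<\sqrt{\gamma_*}$, Lemma~\ref{lem:shift} gives $\delta_p\sim\delta_p^\circ$ and $L\delta_p\to0$ in this neighborhood. Integrating out $t$ and $u'$ over the positive neighborhood leaves, as the weight of $u=y$,
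\[
g_p(y)=\begin{cases}
\phi(y)\displaystyle\iint\phi_\eta(t)\phi_v(y-t)\phi_v(u'-t)h_p(u')\,dt\,du',&v>0,\\[1ex]
\phi(y)\phi_\eta(y)h_p(y),&v=0 .
\end{cases}
\]
For $y\sim L$, the quantity $-(\ln g_p)'(y)/L$ tends to $1+(1-\tau_*)/v$ in the first case and to $2+1/\eta-\gamma_*$ in the second. Both limits equal $1+a$. With \eqref{eq:gumbel}, this yields
\[
\cB_N(p)\sim\frac{2Ns_1b_2^2\,g_p(y_N)}L\int\exp(-e^{-\zeta})e^{-(1+a)\zeta}d\zeta
=\frac{2Ns_1b_2^2\,g_p(y_N)}L\,\Gamma(1+a).
\]
Replacing $H$ with $\dot H$ replaces $\Gamma(1+a)$ with $\Gamma(1+a)-\Gamma(2+a)=-a\Gamma(1+a)$. This proves \eqref{eq:inc2}. Finally, $h_{p+1}(u')/h_p(u')=u'm_p/m_{p+1}\to y_*/\sqrt{\gamma_*}$ in the neighborhood, which proves \eqref{eq:inc3}.

Suppose now that for infinitely many $N$ there are minimizers $p$ at $N$ and $p'$ at $N+1$ with $p'<p$. Adding the two optimality inequalities gives
\[
\Delta_{N+1}(p')-\Delta_N(p')\le\Delta_{N+1}(p)-\Delta_N(p).
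\]
Both minima are negative, so $\cA_N\le(1+o(1))\cB_N$ at both $p$ and $p'$. By \eqref{eq:inc1}, \eqref{eq:inc2}, and $a>0$, we get $\cB_N(p')\le(1+o(1))\cB_N(p)$. But \eqref{eq:inc3} holds along every admissible sequence, and hence uniformly over the integers between $p'$ and $p$. This gives $\cB_N(p)\le(1-c)\cB_N(p')$, a contradiction.

\emph{Step 5: The optimal estimator.}
By Lemma~\ref{lem:identity}, we may restrict to shifts bounded by $C_0$; they may depend on all of $\rr$. By \eqref{eq:Asize} and \eqref{eq:Bupper}, the $i$-th term of \eqref{eq:identity} is at least $-N^{1+o(1)}J(t_i)^2$. Therefore
\[
R_N^{\rm W}-R_N^*\le N^{2+o(1)}E[J(t)^2]\le N^{-2\kappa+o(1)},
\]
because the minimum of $\tau^2/\eta+2(y^2-1)+2(y-\tau)^2/v$ over $\tau$ and $|y|\ge1$ is $2\kappa$.

Conversely, take $y=1+\epsilon$ and $\tau=2\eta\kappa y$. Use the shift $\delta=N^{1-y^2-(y-\tau)^2/v-\epsilon}$ for $t\in[\tau L,\tau L+1]$, and no shift elsewhere. The loss is $\delta^2N^{-\tau^2/\eta+o(1)}$. By \eqref{eq:Blower}, the gain is at least $\delta^2N^{-\tau^2/\eta+\epsilon-o(1)}$. The net improvement is thus at least $N^{-2\kappa-O(\epsilon)}$, which proves \eqref{eq:optgain}. \hfill$\square$

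\section{Proof of Theorem~\ref{thm:cond}}
\label{app:cond}
Let $\Delta(p)$ be the sum \eqref{eq:identity} for $\xhat_p$. By Theorem~\ref{thm:exist}, its minimum is almost surely negative.

\emph{Parts (a) and (b).}
Fix a large $\gamma_1$ and a small $\epsilon>0$. With probability tending to one, the following hold together.
\begin{enumerate}
\item For all $p\le\gamma_1L^2$, the sums $\sum_i\delta_p(t_i)^2$ and $\sum_i|\delta_p(t_i)|J(t_i)$ are at most $L^3$ times their means (by Markov's inequality and a union bound).
\item Every unit interval in $[0,(\sqrt\eta-\epsilon)L]$ contains at least $N^{-o(1)}$ times its expected number of points $t_i$ (by Chebyshev's inequality on a grid of half-unit intervals).
\item $\sum_i\delta_1(t_i)^2\ge cN$, and $\bar t:=\max_i|t_i|=(\sqrt\eta+o(1))L$.
\end{enumerate}
On this event, the upper bounds in \eqref{eq:exponents} hold for the conditional loss and gain. The lower bounds also hold whenever the value of $\tau$ used to derive them satisfies $\tau^2<\eta$. The case $p=1$ is excluded as before. For $p>\gamma_1L^2$, Lemma~\ref{lem:shift} and \eqref{eq:stirling} bound $|\Delta(p)|\le\max_i|\delta_p(t_i)|$ by any prescribed power of $1/N$, provided $\gamma_1$ is large.

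The minimizer in \eqref{eq:lossmin} has $\tau^2\le\gamma/(1+\kappa)$. Hence $\Delta(p)>0$ whenever $p/L^2\to\gamma<\min\{\gamma_*,\eta(1+\kappa)\}$. This proves (a). If $\eta>1$, this range is all of $[0,\gamma_*)$. Moreover, \eqref{eq:gainlower} for $\gamma$ near $\gamma_*$ uses $\tau$ near $\tau_*\le1<\sqrt\eta$. Step~3 of Appendix~\ref{app:mean} now applies to $\Delta(p)$ and proves (b).

\emph{Part (c).}
Here $\nu_t$ is a point mass at $t$, so
\[
\delta_p\asymp h_p\quad(p\ge2),\qquad B_H(t,\delta)=b_2\phi(t)\int_0^\delta\sgn(t-\xi)H(|t-\xi|)\,d\xi .
\]
Put $d_p=\max_i|\delta_p(t_i)|$. By \eqref{eq:Asize}, the total loss lies between $d_p^2N^{-1-o(1)}$ and $d_p^2N^{o(1)}$. By \eqref{eq:Hsize}, the total gain is at most
\begin{equation}
d_p\exp(-N^{1-\eta+o(1)}).
\label{eq:tiny}
\end{equation}
If $p-1\ge\bar t^{\,2}$, then $h_p$ increases on $[0,\bar t\,]$, so $d_p\asymp h_p(\bar t)$. In that case all gains are nonnegative, and the entry attaining $\bar t$ shows that the total gain is also bounded below by an expression of the form \eqref{eq:tiny}.

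For $p\le N^{1-\eta-\epsilon}$, we have $d_p\ge\exp(-C(p\ln p+L^2))$, by \eqref{eq:stirling} for $p\ge2$ and by item~3 for $p=1$. Hence $\Delta(p)>0$. For $p\ge p_1:=\lceil N^{1-\eta+\epsilon}\rceil$, we have $\ln d_p=-(\frac12+o(1))p\ln p$. Therefore
\[
\Delta(p_1)\le-\exp\{-(\tfrac12+o(1))p_1\ln p_1\},
\]
whereas $\Delta(p)\ge-d_p>\Delta(p_1)$ for all $p\ge2p_1$. This proves (c).

Finally, append an observation with $t_{N+1}\in[2L,2L+1]$. Choose $\gamma>4$ with $\Lambda_\gamma(2)>4$, and let $p\sim\gamma L^2$. Then $d_p=N^{-\Lambda_\gamma(2)+o(1)}$, the gain is at least $d_pN^{-4-o(1)}$, and the loss is at most $d_p^2N^{o(1)}$. So $\Delta(p)\le-N^{-C}$. For a large enough $\gamma_1$, every $p>\gamma_1L^2$ has $|\Delta(p)|<N^{-C}$, and so cannot be a minimizer. \hfill$\square$

\section{Proof of Theorem~\ref{thm:weibull}}
\label{app:weibull}
Put $S=(L/\lambda)^\alpha$ and $\omega=S/L$, so that $\ln L\ll S\ll L$. Let $f$ be $s$ times the Weibull density, and fix a small $\epsilon>0$.

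\emph{Upper bound.}
Let $p=\lceil L^2\rceil$. Consider the estimator $\widetilde x=r-\omega\,\theta(r/L)$, where $\theta(q)=-1$ for $q<1-\epsilon$, and otherwise
\[
\theta(q)=\tfrac12[(q'+1)^\alpha-(q'-1)^\alpha],\qquad q'=\max\{q,1\}.
\]
Then $|\theta|\le1$, and the error is $z-\omega\theta$. By \eqref{eq:stirling}, the event $||z|-L|\ge\epsilon L$ contributes at most $m_pN^{-c}$ to its $p$-th moment. Off that event,
\[
|z-\omega\theta|^p\le|z|^p\exp\{-S\theta\sgn z+O(\epsilon)S\}.
\]
We claim that off that event,
\[
\theta\sgn z+\min\{(x/L)^\alpha,2\}\ge2^{\alpha-1}-O(\epsilon^\alpha).
\]
This is clear if the minimum equals $2$. If $r<(1-\epsilon)L$, then $z<0$ because $x\ge0$, and so $\theta\sgn z=1$. In the remaining case, $x/L=q'-\sgn z+O(\epsilon)$, and the left side equals $\frac12[(q'+1)^\alpha+(q'-1)^\alpha]+O(\epsilon^\alpha)$. This proves the claim.

Since $E\exp\min\{(x/\lambda)^\alpha,2S\}\le1+2S$, we obtain
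\[
E|\widetilde x-x|^p\le m_p\exp\{-(2^{\alpha-1}-O(\epsilon^\alpha))S\}.
\]
The $\ell_p$ estimator has no larger $p$-th moment, and $(Nm_p)^{1/p}=L+O(1/L)$. Thus
\[
R_N(p)\le(NE|\widetilde x-x|^p)^{1/p}\le L-(2^{\alpha-1}-O(\epsilon^\alpha))\omega .
\]

\emph{Lower bound for all estimators.}
Let $I=[L-\epsilon\omega,L-\epsilon\omega+1/L]$ and $D=2L-(2^\alpha+2\epsilon)\omega$. For $r\in I$, both $(1-s)\phi(r)$ and $\int_D^\infty f(x)\phi(x-r)\,dx$ are at least $N^{-1}e^{\epsilon S+o(S)}$. Hence
\[
\chi:=E\min\{\Pr(x=0\mid r),\Pr(x\ge D\mid r)\}\ge N^{-1}e^{\epsilon S+o(S)}.
\]
No estimate is closer than $D/2$ to both $0$ and $[D,\infty)$. By posterior independence, any estimator has $\ell_\infty$ error below $D/2$ with probability at most $(1-\chi)^N=o(L^{-2})$. So $R_N^*\ge L-(2^{\alpha-1}+\epsilon+o(1))\omega$. Letting $\epsilon\to0$ proves the first assertion.

\emph{Other exponents.}
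With probability $1-o(L^{-2})$, some entry has $x_i=0$ and $r_i\in I$. It therefore suffices to bound $\widehat x_p(r)$ from below for $r\in I$ when $p/L^2\to\gamma\ne1$. We use that $\widehat x_p(r)\ge x_0$ whenever
\begin{equation}
E[\sgn(x-x_0)|x-x_0|^{p-1}\phi(r-x)]>0,
\label{eq:balance}
\end{equation}
where the expectation is over the prior.

Suppose $\gamma<1$, and fix $w\in(\sqrt\gamma,1)$. The function $\psi(w)=[(1+w)^\alpha-(1-w)^\alpha]/(2w)$ is the average of the strictly convex function $\alpha x^{\alpha-1}$ over $[1-w,1+w]$. It is therefore strictly increasing, and we can fix $\theta_0$ with $\psi(w)<\theta_0<\psi(1)=2^{\alpha-1}$. Put $x_0=r-\theta_0\omega$ and $\pi(x)=f(x)\phi(r-x)$. Uniformly for $0<y\le wL$,
\[
\ln\frac{\pi(x_0+y)}{\pi(x_0-y)}\ge2y\omega(\theta_0-\psi(w)-o(1))>0 .
\]
Using $y\in[\sqrt p,\sqrt p+1]$, we see that the range $|x-x_0|\le wL$ contributes at least $m_{p-1}N^{-o(1)}$ to \eqref{eq:balance}. The negative contribution from $x<x_0-wL$ has size at most $\sup_{y\ge wL}y^{p-1}\phi(y)\le m_{p-1}N^{-c}$. So \eqref{eq:balance} holds, and $R_N(p)\ge L-(\theta_0+\epsilon+o(1))\omega$. For small $\epsilon$ this exceeds $R_N(\lceil L^2\rceil)$.

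Suppose $1<\gamma\le\infty$. Fix $w\in(1,\sqrt\gamma)$ and put $x_0=(1+\epsilon)L$. For small $\epsilon$, the function $(x_0-x)^{p-1}\phi(r-x)$ decreases on $[0,x_0]$. The negative part of \eqref{eq:balance} is thus at most $x_0^{p-1}N^{-1+o(1)}$. The positive part is at least $(wL)^{p-1}N^{-(w+\epsilon)^2-o(1)}$. Since $p-1\ge w^2L^2$, the ratio of the positive part to the negative part is at least
\[
N^{w^2\ln w^2+1-w^2-O(\epsilon)}>1 .
\]
Hence $R_N(p)\ge(1+\epsilon-o(1))L$.

These two cases show that for each $\epsilon'>0$ and all large $N$, every $p$ with $|p/L^2-1|>\epsilon'$ is worse than $\lceil L^2\rceil$. This proves both the existence and the asymptotics of $\popt(N)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:universal}}
\label{app:universal}
Write $\rho=\rho_\beta(\gamma)$. For $0<\gamma<\infty$, the choice $d=1$ gives $\rho\ge1$. Moreover, $\rho>1$ exactly when $\gamma\ln(d^\beta)>d^\beta-1$ for some $d>0$, which happens exactly when $\gamma\ne1$.

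\emph{Upper bound.}
Assume $\gamma<\infty$, put $n=p-1$, and measure lengths in units of $(\ln N)^{1/\beta}$. Fix an entry, and let $z=\widetilde x_i-x_i$ and $w=\widehat x_{p,i}-\widetilde x_i$. Then $\Pr(|z|>d)\le2N^{-d^\beta}$, and the error of the $\ell_p$ estimator is $w+z$.

The variable $w$ is a function of the observation. We can therefore multiply the first-order condition for $\widehat x_{p,i}$ by the indicator of $\{w\ge w_0\}$ and take expectations. For $w_0\ge0$, with the convention $0^0=1$, this gives
\begin{align*}
E[(w+z)^n;\,w+z>0,\,w\ge w_0]&\le E[|w+z|^n;\,w+z\le0,\,w\ge w_0]\\
&\le E[(|z|-w_0)^n;\,|z|\ge w_0].
\end{align*}
Hence, for every $y>0$,
\begin{equation}
\Pr(w+z\ge y)\le\Pr(z>y-w_0)+y^{-n}E[(|z|-w_0)^n;\,|z|\ge w_0].
\label{eq:transfer}
\end{equation}
The lower tail obeys the analogous bound. Since $n=O(\ln N)$, there is a constant $d_0$ such that
\begin{equation}
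E[|z|^n;\,|z|\ge d]\le E[N^{|z|^\beta/2};\,|z|\ge d]\le4N^{-d^\beta/2}\qquad(d\ge d_0).
\label{eq:far}
\end{equation}

If $\gamma>0$, take $w_0=\rho-1$ and $y=\rho+\epsilon$. The first term of \eqref{eq:transfer} is $o(1/N)$. By the definition of $\rho$,
\[
d-w_0\le\rho\exp\{(d^\beta-1)/(\beta\gamma)\}\qquad(d\ge0).
\]
So $(d-w_0)_+^n\le\rho^nN^{d^\beta-1+o(1)}$ for bounded $d$. Together with the tail bound on $z$ and \eqref{eq:far}, this shows that the second term is at most $(\rho/y)^nN^{-1+o(1)}=o(1/N)$.

If $\gamma=0$, take $w_0=1+\epsilon$ and $y=2+2\epsilon$. Both terms are then at most $N^{-(1+\epsilon)^\beta+o(1)}$.

In either case, a union bound gives $\|\xhat_p-\x\|_\infty\le\rho+2\epsilon$ with probability tending to one, uniformly over $\mathcal M_N$. For large $y$, taking $w_0=y/2$ in \eqref{eq:transfer} and using \eqref{eq:far} gives
\[
\Pr(\|\xhat_p-\x\|_\infty\ge y)\le12N^{1-(y/2)^\beta/2}.
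\]
The bound therefore also holds in expectation.

\emph{Lower bound.}
Let the noise have density proportional to $\exp(-|z|^\beta)$ in the original units. Since $(d+y)^\beta\ge d^\beta+y^\beta$ for $d,y\ge0$, the estimator $\widetilde\x=\rr$ satisfies \eqref{eq:tail}. In the rescaled units, let $x_i$ be uniform on $\{0,1+d\}$. For $p>1$, direct minimization gives
\[
\widehat x_p(r)=\frac{1+d}{1+N^{(|1+d-r|^\beta-|r|^\beta)/n}},
\]
and $\widehat x_1(r)$ is the nearer of the two points. The largest observation among the entries with $x_i=0$ tends to $1$ in probability. For $0<\gamma<\infty$, the error at that entry tends to the expression maximized in $\rho_\beta(\gamma)$. For $\gamma=0$ and $d<1$ it tends to $1+d$, and for $\gamma=\infty$ it tends to $(1+d)/2$. Taking the supremum over $d$ completes the proof. \hfill$\square$

\begin{thebibliography}{9}
\bibitem{TBD} J.~Tan, D.~Baron, and L.~Dai, ``Mixture Gaussian signal estimation with $\ell_\infty$ norm error,'' arXiv:1304.6000, 2013.
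\bibitem{Sherman} S.~Sherman, ``Non-mean-square error criteria,'' \emph{IRE Trans. Inf. Theory}, vol.~4, 1958.
\bibitem{TBD14} J.~Tan, D.~Baron, and L.~Dai, ``Wiener filters in Gaussian mixture signal estimation with $\ell_\infty$-norm error,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014; arXiv:1405.4345.
\bibitem{TB} J.~Tan and D.~Baron, ``Signal reconstruction in linear mixing systems with different error metrics,'' \emph{Information Theory and Applications Workshop}, 2013; arXiv:1302.0321.
\bibitem{TCB} J.~Tan, D.~Carmon, and D.~Baron, ``Signal estimation with additive error metrics in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{Dytso} A.~Dytso, R.~Bustin, D.~Tuninetti, N.~Devroye, H.~V. Poor, and S.~Shamai, ``On the minimum mean $p$-th error in Gaussian noise channels and its applications,'' arXiv:1607.01461, 2016.
\bibitem{Barnes} L.~P. Barnes, A.~Dytso, J.~Liu, and H.~V. Poor, ``$L^1$ estimation: On the optimality of linear estimators,'' arXiv:2309.09129, 2023.
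\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Topkis} D.~M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Operations Research}, vol.~26, 1978.
\end{thebibliography}
\end{document}
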